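\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\newcommand{\F}{\mathbb F_2}
\newcommand{\N}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\rk}{\operatorname{rk}}

\title[Update cost of locally repairable array codes]{Binary Locally Repairable Array Codes with Optimal and Near-Optimal Update Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A storage code of minimum distance $d$ must rewrite at least $d$ stored bits when one source bit changes. We study whether a binary locally repairable code can reach this cost without giving up storage efficiency or robustness. We consider array codes, not necessarily systematic, with disjoint local groups in which a failed node is repaired from at most $r$ nodes despite $\Gamma$ further failures. For every dimension, every $r$ and $\Gamma$, and every $d$ divisible by $\Gamma+2$, we construct such a code that rewrites exactly $d$ bits and is decoded by successive substitution. These codes meet the Singleton-type bound when the group size $r+\Gamma+1$ divides the length and is at least $d$. For every length divisible by the group size and every admissible dimension, we also construct binary codes that meet the Singleton-type bound and rewrite at most $d+2r+\Gamma$ bits, or at most $d+3$ bits if $\Gamma=0$ and $r$ is odd. These are existence theorems: the number of bits per node is finite but very large.
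\end{abstract}

\maketitle

\section{Introduction}

A distributed storage network protects its data by spreading coded symbols over many nodes. The code determines how much redundancy is stored, how many nodes are contacted to repair a failure, and how much is rewritten when the data changes. A locally repairable code keeps the second cost low, since each node can be rebuilt from at most $r$ others \cite{GHSY}. It is robust if such a repair remains possible when $\Gamma$ further nodes are unavailable.

Tebbi, Chan and Sung \cite{TCS} studied these costs together. They introduced update-efficient robust locally repairable codes in which the source symbols need not be stored in the clear, and asked for which parameters such codes exist over a given alphabet. Their linear programs give necessary conditions. The present paper is concerned with sufficiency over the binary field.

If each node stores a single bit, the best trade-off between storage, locality and distance is usually out of reach. The standard remedy is to store $b$ bits per node and to compute in the field with $2^b$ elements. This raises the update cost, because one source bit may then affect as many as $b$ bits in each node that it reaches. We therefore count the stored \emph{bits} that change. For $b=1$ this is the measure of \cite{TCS}, and in general it is at least the number of nodes that change. We ask whether optimal storage and robust local repair can be combined with an update cost at or near the minimum distance $d$.

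The main contributions of this paper are the following. All codes have disjoint local groups.
\begin{itemize}
\item For every dimension $K$, every $r$ and $\Gamma$, and every $d$ divisible by $\Gamma+2$, we construct a binary array code with update cost exactly $d$ (Theorem~\ref{thm:exact}). It meets the Singleton-type bound whenever $r+\Gamma+1$ divides the length and $d\le r+\Gamma+1$.
\item For every length divisible by $r+\Gamma+1$ and every admissible dimension, we construct a binary array code that meets the Singleton-type bound and has update cost at most $d+2r+\Gamma$. If $\Gamma=0$, and either $r$ is odd or $d\le r+1$, the cost is at most $d+3$ (Theorem~\ref{thm:all}). The excess over the lower bound is thus bounded independently of the length and the distance.
\item We show that some condition on $d$ is needed for cost exactly $d$ (Proposition~\ref{prop:lower}).
\item We prove a general rewiring theorem. It turns encoding networks that handle one failure pattern each into a single network that handles all patterns, with no storage overhead (Theorem~\ref{thm:rewire}).
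\end{itemize}
The number $b$ produced by our proofs is far too large for practical use, and the codes are not claimed to be systematic.

The paper is organised as follows. Section~\ref{sec:back} reviews related work. Section~\ref{sec:model} gives the definitions and lower bounds. Section~\ref{sec:rewire} proves the rewiring theorem, which Section~\ref{sec:exact} uses to obtain cost exactly $d$. Section~\ref{sec:all} treats arbitrary dimensions. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Background and Related Works}\label{sec:back}

Suppose that a code stores $Kb$ bits on $N$ nodes of $b$ bits each, and that every node belongs to a local code of length at most $r+\Gamma+1$ and distance at least $\Gamma+2$. Then its minimum distance satisfies the Singleton-type bound
\begin{equation}\label{eq:singleton}
d\le N-K+1-\left(\left\lceil\frac Kr\right\rceil-1\right)(\Gamma+1).
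\end{equation}
This is due to Gopalan \emph{et al.} \cite{GHSY} for scalar codes with $\Gamma=0$. For general $\Gamma$ and for vector codes, see \cite{KPLK,RKSV}. The codes of Tamo and Barg \cite{TB} attain \eqref{eq:singleton} over fields whose size grows with $N$.

Update efficiency was studied in \cite{ASV,MCW}. Mehrabi \emph{et al.} \cite{MSAK} bound the update complexity of optimal locally repairable codes, and Cai \emph{et al.} \cite{CCFT} consider optimal update efficiency for systematic codes with several repair groups. These works count symbols of the underlying field. Kiah \emph{et al.} \cite{KDSY} construct optimal codes whose local repair uses only additions, although the codes are still defined over larger fields. The update penalty of array codes with both local and global parities is evaluated in \cite{LL}.

The closest work at the level of bits concerns codes without locality. Lowest-density binary MDS array codes have update cost exactly $d$. Constructions for particular redundancies and lengths appear in \cite{BR,XBBW,LR}. Zigzag-decodable codes \cite{SG} and asymptotically MDS BP-XOR codes \cite{Ars} are decoded by substitution, but have some storage overhead. We need sparse MDS codes of all lengths and distances as components, and obtain them from the one-group case of our construction. We are not aware of earlier work that determines the bit-level cost of codes attaining \eqref{eq:singleton} for general locality, even up to an additive term independent of $N$ and $d$.

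Several ingredients of our proofs are standard. The codes are generalised concatenated codes \cite{BZ}, and the cyclic covers of Section~\ref{sec:rewire} are the lifts used for protograph codes \cite{Tho}. Section~\ref{sec:all} uses the integrality property of almost affine codes \cite{SA}, a special case of Rado's theorem \cite{Rado}, and in one construction the layout of \cite{TB}.

\begin{notation}
The set of nodes is $\N=\{1,\dots,N\}$, and $x^+=\max(x,0)$. Throughout, $r\ge1$ and $\Gamma\ge0$ are integers, and
\[
c=\Gamma+2,\qquad n=r+c-1 .
\]
When $\N$ is partitioned into groups $\N_1,\dots,\N_g$ and $E\subseteq\N$ is a set of erased nodes, we write $e_a=|E\cap\N_a|$.
\end{notation}

\section{Locally Repairable Array Codes}\label{sec:model}

\subsection{Update model and code definition}

\begin{definition}[Array code]
An $(N,K)$ \emph{binary array code} with sub-packetisation $b$ is specified by a $Kb\times Nb$ generator matrix over $\F$ of full row rank. Its columns are divided into $N$ nodes of $b$ columns each. The \emph{minimum distance} $d$ is the least number of non-zero nodes in a non-zero codeword. The \emph{update cost} $\delta$ is the largest Hamming weight of a row.
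\end{definition}

Thus $\delta$ is the worst-case number of stored bits that change when one source bit changes. Running $m$ copies of a code in parallel multiplies $b$ by $m$ and preserves $N,K,d$ and $\delta$.

\begin{definition}[Robust locality]\label{def:local}
The code is \emph{$(r,\Gamma)$ locally repairable} if $\N$ is partitioned into groups, each of size between $c$ and $n$, such that any $c-1$ nodes of a group are determined by the other nodes of that group. It is \emph{distance-optimal} if equality holds in \eqref{eq:singleton}.
\end{definition}

In such a code a failed node can be repaired from at most $r$ nodes in the presence of any $\Gamma$ other failures. This is the robust local recovery criterion of \cite{TCS} with $\zeta=1$, and their global recovery parameter is $\beta=d-1$.

Suppose that $N=gn$ and $1\le K\le gr$. Write
\begin{equation}\label{eq:h}
h=gr-K=\ell r+h_0,\qquad 0\le h_0<r .
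\end{equation}
Then $\lceil K/r\rceil=g-\ell\ge1$, so a distance-optimal code has
\begin{equation}\label{eq:d}
d=h+1+(\ell+1)(c-1)=\ell n+h_0+c .
\end{equation}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Consider an $(r,\Gamma)$ locally repairable binary array code.
\begin{enumerate}
\item We have $\delta\ge d$.
\item If the contents of the nodes of each group add up to zero, then $\delta\ge2\lceil d/2\rceil$.
\item If the code is distance-optimal, has $g\ge2$ groups of size $n$, and $c<d\le n$, then $\delta\ge 2c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each row is a non-zero codeword, which gives (1). In case (2) each row also has even weight.

For (3), note that a codeword which is non-zero on a group is non-zero on at least $c$ of its nodes. If $\delta<2c$, every row is supported in one group. The code is then a product of $g$ codes of length $n$ and distance at least $d$. The Singleton bound gives $K\le g(n-d+1)=gr-g(d-c)$. However, $d\le n$ forces $\ell=0$ in \eqref{eq:d}, so $K=gr-(d-c)$. This is a contradiction.
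\end{proof}

\section{Simultaneously Acyclic Networks}\label{sec:rewire}

A plan for decoding a failure pattern directs each edge of an encoding network from a known quantity towards one that is computed from it. The plan can be carried out if there is no directed cycle. In this section we remove the cycles for all patterns at once.

Fix a finite set of \emph{views} and a finite set of \emph{classes}. In each view, every class has a \emph{sign} in $\{+,-,0\}$. A \emph{network} $H$ is a finite directed multigraph in which each edge has a class. For a view $E$, the directed graph $H_E$ is obtained by keeping the edges of sign $+$, reversing those of sign $-$, and deleting those of sign $0$. We call $H$ \emph{$E$-acyclic} if $H_E$ has no directed cycle.

\begin{definition}[Exchange and assembly]
An \emph{exchange} replaces two edges $x\to y$ and $x'\to y'$ of the same class by edges $x\to y'$ and $x'\to y$ of that class. Fix a finite non-empty family of networks, called \emph{templates}. An \emph{assembly} is a network obtained by exchanges from a non-empty disjoint union of copies of templates.
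\end{definition}

Every vertex of an assembly is a copy of a template vertex, and it retains the classes of its incoming and outgoing edges. An exchange in $H$ is also an exchange in $H_E$ if the class has non-zero sign, and has no effect on $H_E$ otherwise.

\begin{lemma}\label{lem:graft}
Let $H$ and $H'$ be disjoint networks, with $H'$ being $E$-acyclic. Exchange an edge $f$ of $H$ with an edge $f'$ of $H'$ of the same class. Then every directed cycle of the result in view $E$ is a directed cycle of $H_E$ that avoids $f$.
\end{lemma}

\begin{proof}
The two new edges are the only edges between the two parts, so a cycle that uses one of them uses both. It then contains a path in $H'_E$ from the head of $f'$ to its tail. Together with $f'$, this is a directed cycle of $H'_E$, which is impossible.
\end{proof}

\begin{theorem}[Rewiring]\label{thm:rewire}
Suppose that, for every view $E$ and every template $\tau$, each directed cycle of $\tau_E$ contains an edge whose class occurs in some $E$-acyclic template. Then there is an assembly that is $E$-acyclic for all views $E$.
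\end{theorem}

\begin{proof}
Call an edge of $H_E$ \emph{$E$-free} if the directed walks of $H_E$ through it have bounded length. We maintain the following property of an assembly $H$.
\begin{quote}
$(*)$ For every view $E$, each class that occurs in a template and has non-zero sign in $E$ is the class of some $E$-free edge of $H$.
\end{quote}

\emph{The initial assembly.} Fix a view $E$ and a template $\tau$. For each edge of $\tau$ whose class occurs in an $E$-acyclic template, exchange it with such an edge in a new copy of that template. By Lemma~\ref{lem:graft} and the hypothesis, the result is $E$-acyclic. It contains all classes of $\tau$. The disjoint union of these assemblies, over all $E$ and $\tau$, satisfies $(*)$.

\emph{Adding one view.} Let $H$ satisfy $(*)$ and be $E$-acyclic for all $E$ in a set $\mathcal U$ of views. Let $E_0$ be another view. It suffices to construct an assembly $H'$ that satisfies $(*)$ and is acyclic in all views of $\mathcal U\cup\{E_0\}$.

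Let $H$ have $\mu$ vertices. A walk through a free edge cannot repeat a vertex, since a closed part could be traversed arbitrarily often. It therefore has fewer than $\mu$ edges. For $E\in\mathcal U$, every edge of $H_E$ is $E$-free.

Let $H_{E_0}$ have $m$ edges, and put $L=4\mu(m+2)$. Form a network $\tilde H$ with one copy of the vertex set of $H$ on each level $i\in\mathbb Z_L$. Each edge of $H_{E_0}$, directed as in $H_{E_0}$, is lifted to run from level $i$ to level $i+1$, for every $i$. The other edges are lifted within each level. Lifts keep their classes. The network $\tilde H$ arises from $L$ copies of $H$ by permuting the heads of the copies of each edge, so it is an assembly. Walks in $\tilde H_E$ project to walks in $H_E$. Hence every walk through a lift of an $E$-free edge has fewer than $\mu$ edges.

Let $f_1,\dots,f_m$ be the edges between levels $0$ and $1$. For each $k$, use $(*)$ to choose an $E_0$-free edge of $H$ with the same class as $f_k$, and let $f'_k$ be its lift between levels $4\mu k$ and $4\mu k+1$. Obtain $H'$ from $\tilde H$ by exchanging $f_k$ with $f'_k$ for every $k$. We call the $2m$ resulting edges \emph{new}.

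Let $E\in\mathcal U\cup\{E_0\}$. We claim that no directed cycle of $H'_E$ uses a new edge. For each $k$ whose class has non-zero sign in $E$, write $f_k\colon x_k\to y_k$ and $f'_k\colon x'_k\to y'_k$, directed as in $\tilde H_E$. The edge $f'_k$ is a lift of an $E$-free edge.

Suppose that a cycle uses $x_k\to y'_k$. Follow it from $y'_k$ to the tail of the next new edge on it. This stretch, preceded by $f'_k$, is a walk in $\tilde H_E$, so it has fewer than $\mu$ edges. The only tail of a new edge within $\mu$ levels of $y'_k$ is $x'_k$. Thus $f'_k$ lies on a closed walk of $\tilde H_E$, contradicting the bound on its walks. If a cycle uses $x'_k\to y_k$, follow it backwards from $x'_k$ to the head of the preceding new edge. That head must be $y'_k$, giving the same contradiction. This proves the claim.

Consequently, a directed cycle of $H'_E$ is a directed cycle of $\tilde H_E$ that avoids $f_1,\dots,f_m$. For $E\in\mathcal U$, the graph $\tilde H_E$ has no directed cycle. In $\tilde H_{E_0}$ every edge raises the level by one, so every directed cycle uses some $f_k$. Hence $H'$ is acyclic in all views of $\mathcal U\cup\{E_0\}$.

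Finally, let $E$ be any view, and lift an $E$-free edge of $H$ so that its tail is on level $4\mu(m+1)$. A walk through this lift that uses only old edges has fewer than $\mu$ edges, so it cannot reach an endpoint of a new edge. The lift is therefore $E$-free in $H'$, and $H'$ satisfies $(*)$.
\end{proof}

\section{Optimal Cost for Update}\label{sec:exact}

We say that a code is \emph{decoded by substitution} if the decoder finds the source bits, and the intermediate sums formed by the encoder, one at a time. Each is obtained from an encoding equation whose other terms are already known.

\begin{theorem}\label{thm:exact}
Let $K,r\ge1$ and $\Gamma\ge0$, and let $d$ be a positive multiple of $c=\Gamma+2$. Put
\[
M=K+d-c,\qquad g=\lceil M/r\rceil,\qquad N=M+g(c-1).
\]
For some $b$ there is an $(r,\Gamma)$ locally repairable $(N,K)$ binary array code with minimum distance $d$ and update cost $\delta=d$. Every pattern of at most $d-1$ erased nodes is decoded by substitution.

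The code is distance-optimal if $\lceil M/r\rceil=\lceil K/r\rceil$. In particular, it is distance-optimal if $n$ divides $N$ and $d\le n$.
\end{theorem}

Write $d=cu$. In the construction, a source bit changes $u$ intermediate bits, and each of these changes $c$ stored bits.

\subsection{Templates}

The nodes of a component code will be called \emph{ports}. For $m\ge u-1$, a \emph{sparse MDS code of length $m$ and distance $u$} is an $(m,m-u+1)$ array code with two properties:
\begin{itemize}
\item any $u-1$ erased ports are decoded by substitution;
\item each row has weight $u$, with its ones in distinct ports.
\end{itemize}
For $u=1$ the identity matrix is such a code. For $m=u-1$ we use the zero code. We assume for now that these codes exist for the given $u$ and all $m\ge u-1$. This assumption is discharged in the proof of Theorem~\ref{thm:exact} below.

Write $M=r_1+\dots+r_g$ with $1\le r_a\le r$, and partition $\N$ into groups $\N_a$ of size $r_a+c-1$. A \emph{window} is a pair $(a,t)$ with $1\le t\le r_a$. List the $M$ windows lexicographically and colour them cyclically with $c$ colours. Since $M=K+c(u-1)$, each colour is used at least $u-1$ times.

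For each colour $i$, fix a sparse MDS code $\OO_i$ of distance $u$ whose ports are the windows of colour $i$. By taking parallel copies, we may give these codes a common sub-packetisation $b_0$. Their dimensions add up to $K$.

There is one template for each way of ordering the nodes within every group. If $\N_a$ is ordered as $j_1,j_2,\dots$, then window $(a,t)$ \emph{covers} the nodes $j_t,\dots,j_{t+c-1}$. Windows of the same colour cover disjoint sets of nodes. The template has a \emph{block} vertex for each colour, a vertex for each window, and a \emph{cell} vertex for each node. Its edges are as follows.
\begin{itemize}
\item There is an edge from each block to each window of its colour. Each such edge has its own class, used by no other edge of any template.
\item There is an edge from window $(a,t)$ to the cell of each node $j_p$ that it covers. Its class is the triple
\[
(T,j,s)=\bigl(\{j_1,\dots,j_{p-1}\},\ j_p,\ p-t\bigr).
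\]
\end{itemize}
The triple records the set of nodes preceding $j$, but not their order. This is what allows different templates to share classes.

\subsection{Views}

The views are the sets $E\subseteq\N$ such that
\begin{equation}\label{eq:views}
e_a\ge c-1\ \text{ for all } a,\qquad \sum_{a=1}^g\lfloor e_a/c\rfloor\le u-1 .
\end{equation}
Every set of at most $d-1$ nodes is contained in a view. Indeed, it satisfies the second condition, and raising any $e_a<c-1$ to $c-1$ does not change the sum.

For $e\ge c-1$ and $0\le\varepsilon\le e$, define
\[
D_e(\varepsilon)=\min\{c\lfloor\varepsilon/c\rfloor,\ e-c+1\},\qquad
o_e(\varepsilon)=\varepsilon-D_e(\varepsilon).
\]
Then $o_e(\varepsilon)$ is the larger of $\varepsilon\bmod c$ and $c-1-(e-\varepsilon)$. Hence
\begin{equation}\label{eq:offset}
0\le o_e(\varepsilon)\le c-1,\qquad o_e(0)=0,\qquad o_e(e)=c-1 .
\end{equation}
Fix a template and a view $E$. Let $j_p\in\N_a$ be a surviving node, preceded in its group by $\varepsilon$ erased nodes. We \emph{assign} to it the window $(a,\,p-o_{e_a}(\varepsilon))$. A window assigned to no node is \emph{dropped}.

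\begin{lemma}\label{lem:assign}
Each surviving node is assigned an existing window that covers it, and distinct nodes are assigned distinct windows. At most $\lfloor e_a/c\rfloor$ windows of each colour are dropped in group $a$.
\end{lemma}

\begin{proof}
Scan $\N_a$ in order. After passing $k$ surviving nodes and $\varepsilon$ erased nodes, place a pointer at $k+D_{e_a}(\varepsilon)$. The pointer starts at $0$, never decreases, and ends at
\[
(r_a+c-1-e_a)+(e_a-c+1)=r_a.
\]
A surviving node $j_p$ advances it by one, to $p-o_{e_a}(\varepsilon)$. Thus the assigned windows exist and are distinct. They cover their nodes by \eqref{eq:offset}.

The dropped windows are those skipped at erased nodes. The function $D_{e_a}$ increases only when its argument reaches a multiple of $c$, and then by at most $c$. So there are at most $\lfloor e_a/c\rfloor$ skips. Each passes at most $c$ consecutive windows, and these have distinct colours.
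\end{proof}

We now define the signs in view $E$. An edge from a block to a window has sign $+$ if the window is dropped, and sign $-$ otherwise. A class $(T,j,s)$ with $j\in\N_a$ has sign
\[
\begin{cases}
0&\text{if } j\in E,\\
-&\text{if } j\notin E\text{ and } s=o_{e_a}(|E\cap T|),\\
+&\text{otherwise.}
\end{cases}
\]
This depends only on the class and the view, as required. By Lemma~\ref{lem:assign} and \eqref{eq:views}, the following statements hold in $\tau_E$ for each template $\tau$.
\begin{itemize}
\item[(P1)] An erased cell is isolated. A surviving cell has exactly one outgoing edge, and its other edges are incoming.
\item[(P2)] A window has exactly one incoming edge. It comes from a block if the window is dropped, and from a cell otherwise.
\item[(P3)] A block has at most $u-1$ outgoing edges, and its other edges are incoming.
\end{itemize}
These statements involve only the classes of the edges at a single vertex. They therefore hold in every assembly.

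\begin{lemma}\label{lem:template}
These templates and views satisfy the hypothesis of Theorem~\ref{thm:rewire}.
\end{lemma}

\begin{proof}
The edges between blocks and windows form a forest. A directed cycle of $\tau_E$ must therefore pass through a cell, and it leaves that cell along an edge of some class $(T,j,s)$ of sign $-$. Let $j\in\N_a$. Define a template $\tau'$ by ordering $\N_a$ as
\[
T\setminus E,\quad T\cap E,\quad j,\quad (E\cap\N_a)\setminus T,\quad\text{the remaining nodes},
\]
and by placing the erased nodes last in every other group. The node $j$ is again preceded by $T$, so the class $(T,j,s)$ occurs in $\tau'$. We show that $\tau'$ is $E$-acyclic.

Call the nodes of $T\setminus E$, and the surviving nodes of the other groups, \emph{left} nodes. Call the nodes in the last part of $\N_a$ \emph{right} nodes. Every surviving node except $j$ is left or right.

By \eqref{eq:offset}, a left node in position $p$ is assigned window $p$ of its group. The other windows covering it have smaller indices and are assigned to earlier left nodes. A right node in position $p$ is assigned window $p-c+1$. Any other window covering it has a larger index $t$, and is assigned to the later right node in position $t+c-1$.

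Let $\omega$ be the window assigned to $j$. List the non-isolated vertices in the following order:
\begin{enumerate}
\item the left cells by increasing position, each followed by its assigned window;
\item the right cells by decreasing position, each followed by its assigned window;
\item the blocks whose colour differs from that of $\omega$, followed by their dropped windows;
\item the cell of $j$, the window $\omega$, the block of $\omega$, and the dropped windows of that block.
\end{enumerate}
After the second step, $\omega$ is the only assigned window not yet listed. Hence the blocks in the third step follow all their in-neighbours. The other windows covering $j$ have colours different from that of $\omega$, so they all precede the fourth step. Thus every vertex follows its in-neighbours, and $\tau'_E$ is acyclic.
\end{proof}

\subsection{Encoding and decoding}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
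By Lemma~\ref{lem:template} and Theorem~\ref{thm:rewire}, there is an assembly $H$ that is acyclic in every view. Suppose that it uses $m$ copies of templates.

Each block of colour $i$ encodes its own source bits with $\OO_i$ and passes the $b_0$ bits of each port to the corresponding window. Each cell stores the bitwise sum of the windows joined to it. Node $j$ stores all $m$ of its cells. Thus $b=mb_0$, and there are $Kb$ source bits.

\emph{Update.} A source bit changes one bit in each of $u$ windows joined to one block. Since the classes of block edges are not shared, these are copies of distinct windows of one colour in one template. They cover disjoint sets of $c$ nodes, and exchanges preserve the node at the end of each edge. Hence exactly one bit changes in each of $cu=d$ nodes.

\emph{Global recovery.} Enlarge the erased set to a view $E$, and process the vertices in a topological order of $H_E$. By (P1), all but one of the windows at a surviving cell are known when the cell is reached, so the cell yields the last one. By (P3), a block knows all but at most $u-1$ of its ports, so it recovers its source bits and the remaining ports. By (P2), every window is obtained in one of these two ways. All source bits are therefore found by substitution. The generator matrix has full rank and the distance is at least $d$. It equals $d$ because the rows have weight $d$.

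\emph{Local recovery.} Extend any $c-1$ nodes of $\N_a$ to a view with exactly $c-1$ nodes in each group. By Lemma~\ref{lem:assign}, no window is dropped. The windows of group $a$ are then computed from the $r_a\le r$ surviving nodes of that group alone, and they determine its erased nodes.

\emph{The component codes.} For $u=1$ they are identity matrices, so the argument above is unconditional. Now let $u\ge2$ and $m'\ge u$. Apply the case just proved with both $c$ and $d$ equal to $u$, and with $K=r=m'-u+1$. It gives a code with one group of $m'$ nodes, which is a sparse MDS code of length $m'$ and distance $u$. The component codes therefore exist for all $u$.

\emph{Optimality.} If $g=\lceil K/r\rceil$, substituting $N$ into \eqref{eq:singleton} gives equality. Finally, $N=gn-(gr-M)$ with $0\le gr-M<r$. If $n$ divides $N$, then $M=gr$. If also $d\le n$, then $M-K=d-c<r$, so $\lceil K/r\rceil=g$.
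\end{proof}

\begin{remark}
The proof uses only additions and subtractions. The same zero--one matrix therefore works over every non-trivial abelian group, and in particular over every field. The decoder also corrects every pattern with $\sum_a\lfloor e_a/c\rfloor<u$, which may contain many more than $d-1$ nodes.
\end{remark}

\section{Distance-Optimal Codes of Every Dimension}\label{sec:all}

We now remove both conditions on $d$, at the price of an additive term in the update cost.

\begin{theorem}\label{thm:all}
Let $N=gn$ and $1\le K\le gr$, and let $\ell$ and $d$ be given by \eqref{eq:h} and \eqref{eq:d}.
\begin{enumerate}
\item For some $b$ there is a distance-optimal $(r,\Gamma)$ locally repairable $(N,K)$ binary array code with $\delta\le d+2r+\Gamma$.
\item Let $\Gamma=0$. Put $x=0$ if $r$ is odd, and $x=\ell=\lfloor (d-2)/(r+1)\rfloor$ if $r$ is even. Then there is such a code in which the nodes of each group add up to zero and
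\[
\delta\le2\left\lceil\frac{d+x}2\right\rceil+2\le d+x+3 .
\]
\end{enumerate}
\end{theorem}

Over a large field, one would join the component codes using generic coefficients. We first show that binary matrices very close to permutation matrices can take their place.

\subsection{Replacing generic coefficients}

\begin{lemma}\label{lem:ring}
Let $b\ge2$, let $R_1,\dots,R_k\in GL_b(\F)$, and mark one column index. Let $\mathcal Q$ be the set of invertible matrices whose marked column has weight at most two and whose other columns have weight one. There are $L\ge1$ and $Q_1,\dots,Q_L\in\mathcal Q$ such that, for each $i$, the cyclic system
\[
R_iz_{l+1}=Q_lz_l\qquad(l\in\mathbb Z_L,\ z_l\in\F^b)
\]
has only the zero solution.
\end{lemma}

\begin{proof}
The non-empty products of the tuples $(R_1^{-1}Q,\dots,R_k^{-1}Q)$, with $Q\in\mathcal Q$, form a subgroup $\mathcal G$ of the finite group $GL_b(\F)^k$. Taking $Q$ to be the identity and inverting shows that $(R_1,\dots,R_k)\in\mathcal G$. Hence $(Q,\dots,Q)\in\mathcal G$ for all $Q\in\mathcal Q$.

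The set $\mathcal Q$ contains all permutation matrices and an elementary transvection, so it generates $GL_b(\F)$. Thus $\mathcal G$ contains $(Z,\dots,Z)$, where $Z$ represents multiplication by an element of $\mathbb F_{2^b}\setminus\{0,1\}$. Choose $Q_1,\dots,Q_L$ with $R_i^{-1}Q_L\cdots R_i^{-1}Q_1=Z$ for all $i$. Every solution satisfies $z_1=Zz_1$, and is therefore zero.
\end{proof}

Consider a binary linear space $W$ whose coordinates are divided into ports of $b$ bits each. For a set $S$ of ports, let $\rk(S)$ be the dimension of the projection of $W$ onto $S$, divided by $b$. Let $\nu(S)$ be the dimension of the subspace vanishing on $S$, divided by $b$. Then $\rk(S)+\nu(S)=\dim(W)/b$.

We call $W$ \emph{integral} if every $\nu(S)$ is an integer. MDS array codes and scalar binary codes are integral. Integrality is preserved by taking parallel copies, by duplicating ports, and by taking products of codes with the same $b$.

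\begin{lemma}\label{lem:couple}
Let $\OO$ be an integral array code with set of ports $P$. Let $\Phi$ be a binary matrix with rows indexed by $\N$ and columns indexed by $P$. There are a code $\OO^m$, consisting of $m$ parallel copies of $\OO$, and invertible binary matrices $S_p$ acting on its ports, such that the node contents
\[
y_j=\sum_{p\in P}\Phi_{jp}\,S_pw_p\qquad(j\in\N,\ w\in\OO^m)
\]
have the following properties.
\begin{enumerate}
\item For each generator row $w$ of $\OO^m$, the weight of $(S_pw_p)_{p\in P}$ exceeds that of $w$ by at most one.
\item If $I\subseteq\N$ and $F\subseteq P$, and the submatrix $\Phi_{I,F}$ has linearly independent columns, then $\rk(I)\ge\rk_{\OO}(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $|P|+1$ parallel copies of $\OO$. For each $p\in P$, choose a different copy and mark one bit of port $p$ in it. Whenever we take further copies, the copies of marked bits are marked. Each generator row then meets at most one marked bit.

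Let $P'=\{p':p\in P\}$ be a second set of ports. Let $W_0$ be the space of all triples $(w,z,y)$ in which $w$ is a codeword of these copies, $z$ is arbitrary on $P'$, and $y_j=\sum_p\Phi_{jp}z_{p'}$. It is an integral space with ports $P\cup P'\cup\N$. We join $p$ to $p'$ for one $p$ at a time.

Let $W$ be the current integral space, with ports of $b\ge2$ bits. For a set $S$ of ports, let $U_S\subseteq\F^b\times\F^b$ be the projection onto $(p,p')$ of the subspace vanishing on $S$. By integrality, the dimensions of $U_S$ and of its two projections are multiples of $b$. Hence $U_S$ is zero, one of the two factors, the whole space, or the graph $\{(v,R_Sv)\}$ of an invertible matrix $R_S$.

Apply Lemma~\ref{lem:ring} to all the matrices $R_S$, using a marked bit of port $p$ as the marked index. Let $W'$ be the subspace of $L$ parallel copies of $W$ defined by
\begin{equation}\label{eq:join}
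z_{p'}^{(l+1)}=Q_l\,w_p^{(l)}\qquad(l\in\mathbb Z_L),
\end{equation}
where the superscript indicates the copy.

Consider these $Lb$ equations on the subspace vanishing on $S$. They are vacuous if $U_S=0$. In all other cases they are independent. This follows from Lemma~\ref{lem:ring} when $U_S$ is a graph, and from the invertibility of the $Q_l$ otherwise. Thus $\nu'(S)=\nu(S)$ if $U_S=0$, and $\nu'(S)=\nu(S)-1$ if not. Equivalently,
\begin{equation}\label{eq:min}
\nu'(S)=\min\{\nu(S\cup\{p\}),\ \nu(S\cup\{p'\})\}.
\end{equation}
In particular, $W'$ is integral and the process can continue.

When all ports have been joined, the equations \eqref{eq:join} and their copies say that $z_{p'}=S_pw_p$ for invertible matrices $S_p$. They place no restriction on $w\in\OO^m$. A column of $S_p$ has weight one, except that a column at a marked bit may have weight two. This proves (1).

Iterating \eqref{eq:min} gives
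\[
\nu(I)\le\nu_{W_0}\bigl(I\cup F\cup\{p':p\notin F\}\bigr).
\]
In $W_0$, if $y$ vanishes on $I$ and $z_{p'}=0$ for $p\notin F$, then $z=0$, by the hypothesis on $\Phi_{I,F}$. The right-hand side therefore equals $\nu_{\OO}(F)$. The final space is isomorphic to $\OO^m$, so (2) follows.
\end{proof}

\subsection{The constructions}

Partition $\N$ into $g$ groups of size $n$. If $|E|\le d-1$, then
\begin{equation}\label{eq:excess}
\sum_{a=1}^g(e_a-c+1)^+\le h .
\end{equation}
Indeed, each term is at most $r$, which gives \eqref{eq:excess} if at most $\ell$ terms are positive. Otherwise the sum is at most $d-1-(\ell+1)(c-1)=h$. Both constructions below use the sparse MDS codes of Section~\ref{sec:exact}, with a common sub-packetisation.

\begin{proof}[Proof of Theorem~\ref{thm:all}(1)]
For $1\le i\le r$, let $\OO_i$ be a sparse MDS code of length $g$ and distance $\rho_i+1$, where $\rho_i=\ell+1$ for $i\le h_0$ and $\rho_i=\ell$ otherwise. The total dimension is $gr-h=K$.

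For each $i$ and each node $j\in\N_a$, create a port $(i,j)$ that duplicates port $a$ of $\OO_i$. This defines an integral code $\OO$. Let $\Phi$ add the ports $(1,j),\dots,(r,j)$ into node $j$, and apply Lemma~\ref{lem:couple}.

For local recovery, take $r$ nodes $I=\{j_1,\dots,j_r\}$ of $\N_a$, and let $F=\{(i,j_i):1\le i\le r\}$. Then $\Phi_{I,F}$ is an identity matrix. All nodes of $\N_a$ are functions of the ports in $F$, so $\rk(\N_a)\le\rk_{\OO}(F)\le\rk(I)$. Hence $I$ determines the group.

For global recovery, let $|E|\le d-1$. Go through the groups in order, and in group $a$ discard the next $(e_a-c+1)^+$ indices of the periodic sequence $1,\dots,r,1,\dots,r,\dots$. By \eqref{eq:excess}, index $i$ is discarded at most $\rho_i$ times. At most $n-e_a$ indices remain in group $a$, so they can be paired with distinct surviving nodes of that group. Let $F$ be the set of all the resulting pairs $(i,j)$. Then $\rk_{\OO}(F)=K$, and $\Phi_{\N\setminus E,F}$ has independent columns. The surviving nodes therefore determine the source, and the code is distance-optimal.

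The update cost is at most $n(1+\max_i\rho_i)+1$. By \eqref{eq:d}, this equals $d+r$ if $h_0=0$. Otherwise it equals $d+2n+1-h_0-c$, which is at most $d+2r+\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(2)]
Here $c=2$, $n=r+1$ and $d=h+\ell+2$. Put
\[
\rho=\left\lfloor\frac{d+x-1}2\right\rfloor,\qquad X=2\rho-h .
\]
Then $X=\ell+x$ if $d+x$ is even, and $X=\ell+x+1$ otherwise.

On each group draw a spanning path, with edges coloured alternately $A,B,A,\dots$. Add $X$ further edges, each joining the two ends of one of these paths, as follows.
\begin{itemize}
\item If $r$ is odd, add an edge of colour $B$ in each of $X$ groups.
\item If $r$ is even, add one edge of each colour in each of $\ell$ groups. If $X=2\ell+1$, also add an edge of colour $B$ in one more group.
\end{itemize}
At most $\ell+1\le g$ groups are used. We also write $A$ and $B$ for the two sets of edges. Each is a vertex-disjoint union of single edges and paths with two edges. Each contains at most $x$ such paths if $d+x$ is even, and at most $x+1$ otherwise.

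We have $|A|+|B|=gr+X=K+2\rho$, and both sets have at least $\rho$ edges. For even $r$, this holds because their sizes differ by at most one. For odd $r$, we have $|A|=N/2\ge\rho$ and
\[
|A|-\rho\le\frac{N-d+2}2=\frac{K+\lceil K/r\rceil}2\le K,
\]
so $|B|\ge\rho$ as well.

Let $\OO$ be the product of two sparse MDS codes of distance $\rho+1$, with sets of ports $A$ and $B$. Its dimension is $K$. Apply Lemma~\ref{lem:couple}, with $\Phi$ the vertex--edge incidence matrix of the multigraph. Each column of $\Phi$ has two ones, both in the same group. The nodes of each group therefore add up to zero, which gives locality, and
\[
\delta\le2(\rho+2)=2\lceil(d+x)/2\rceil+2 .
\]

Let $|E|\le d-1$, and restrict the columns of $\Phi$ to $I=\N\setminus E$. The \emph{nullity} of a set of edges is its size minus the rank of its restricted columns. A connected multigraph on $v$ vertices, of which $e$ are erased, has rank $v-\max(e,1)$. By \eqref{eq:excess}, the nullity of $A\cup B$ is therefore
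\[
\eta=X+\sum_a(e_a-1)^+\le X+h=2\rho .
\]
A single edge with $e$ erased vertices has nullity at most $e/2$. For a path with two edges, the bound is $(e+1)/2$. Summing over components and rounding down shows that each of $A$ and $B$ has nullity at most $\rho$.

Every basis of the restricted columns omits $\eta$ edges. A basis extending a basis of $A$ omits at most $\rho$ edges of $A$. A basis extending a basis of $B$ omits at least $\eta-\rho$ edges of $A$. Pass from the first basis to the second by replacing one element at a time. Since $\eta-\rho\le\rho$, some basis $F$ on the way omits between $\eta-\rho$ and $\rho$ edges of $A$. It then omits at most $\rho$ edges of each colour, so $\rk_{\OO}(F)=K$. By Lemma~\ref{lem:couple}, the nodes in $I$ determine the source.
\end{proof}

\section{Examples and Discussion}\label{sec:ex}

\begin{example}
Let $K=r=2$ and $c=d=3$, so that $N=4$. The template with order $1,2,3,4$ stores $(v_1,\,v_1+v_2,\,v_1+v_2,\,v_2)$ and cannot be decoded from nodes $2$ and $3$. The template with order $1,2,4,3$, on bits $v'_1,v'_2$, cannot be decoded from nodes $2$ and $4$. Both contain the class $(\{1\},2,1)$. Exchanging these two edges gives
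\[
\begin{array}{c|c|c|c}
\text{node }1&\text{node }2&\text{node }3&\text{node }4\\\hline
v_1&v'_1+v_2&v_1+v_2&v_2\\
v'_1&v_1+v'_2&v'_2&v'_1+v'_2
\end{array}
\]
Any two nodes now determine all four bits by substitution. This is the familiar $2\times4$ lowest-density code \cite{XBBW}, and it shows how an exchange corrects two templates at once.
\end{example}

\begin{example}
Let $K=4$, $r=3$, $c=2$ and $d=4$. One template stores
\[
(v_1,\ v_1+v_2,\ v_2+v_3,\ v_3\mid v_4,\ v_4+v_5,\ v_5+v_6,\ v_6),
\]
where $v_1+v_3+v_5=v_2+v_4+v_6=0$. This is an $[8,4,4]$ code, equivalent to the second example of \cite{TCS}. For groups with at least four windows, the same scalar template has distance only two. Setting four consecutive windows to one satisfies both constraints and changes just two nodes. Rewiring restores distance four with no increase in update cost or storage overhead.
\end{example}

\begin{example}
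The following distance-optimal codes of length $16$ exist.
\[
\begin{array}{cccc|c|l}
K&r&\Gamma&d&\delta&\\\hline
12&7&0&4&4&\text{Theorem~\ref{thm:exact}}\\
10&7&0&6&6&\text{Theorem~\ref{thm:exact}}\\
9&6&1&6&6&\text{Theorem~\ref{thm:exact}}\\
9&3&0&6&\le8&\text{Theorem~\ref{thm:all}(2)}
\end{array}
\]
None of them exists with $b=1$, even without the repair and update requirements. In each case, puncturing one node would violate the sphere-packing bound.
\end{example}

Optimality of storage in this paper always refers to \eqref{eq:singleton}. For $\Gamma=0$, that bound applies to all codes with locality $r$. For $\Gamma\ge1$, it applies to codes with local codes of distance at least $\Gamma+2$, and we make no such claim for the larger class of robust codes in \cite{TCS}. The bound $\delta\ge d$ holds for all codes.

\section{Conclusion}\label{sec:con}

We determined the update cost of distance-optimal binary locally repairable array codes up to an additive term independent of the length and the distance, whenever the group size divides the length. We determined it exactly when, in addition, $d$ is a multiple of $\Gamma+2$ and does not exceed the group size. In that range, optimal storage, robust local repair and optimal update are achieved together, using only exclusive-or operations.

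The exact cost in the remaining cases is not settled here, and Proposition~\ref{prop:lower} shows that it is not always $d$. It also remains to decide whether the same costs can be attained by systematic codes, or with sub-packetisation polynomial in the length.

\end{document}
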